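\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\Nhat}{\widehat{N}}
\newcommand{\pto}{\overset{p}{\to}}

\begin{document}
\title{Consistency of Posterior Ratio Estimation:\\ A Short Proof by Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A classifier can be transferred to a new task by learning the ratio of two
class posteriors. Liu and Fukumizu proposed an estimator of this ratio,
normalized by $k$ nearest neighbours, and showed that it is consistent. Their
proof rests on two uniform laws of large numbers and on the strong universal
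consistency of nearest neighbour regression. We give a short proof that uses
none of these results. A single count, based on Stone's cones, shows both that
the neighbours are close and that few of them are atypical. The count is proved
in full, and the only outside result beyond elementary analysis and probability
is Lusin's theorem. The condition $k/\log n'\to\infty$, where $n'$ is the source
sample size, is relaxed to $k\to\infty$, and distances need not have continuous
distributions.
\end{abstract}

\section{Introduction}

In transfer learning, a small sample from a \emph{target task} is supplemented
by a large sample from a related \emph{source task}. Liu and Fukumizu \cite{LF}
fit a log-linear model to the \emph{posterior ratio} $p(y|x)/q(y|x)$ between the
two tasks. The normalizer of this model depends on the unknown source posterior,
so they replace it by a $k$-nearest neighbour ($k$-NN) average. Their main
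theorem \cite[Theorem~1]{LF} says that the resulting estimator is consistent.
The difficulty is that the normalizer is only a measurable function of the
input, so its values at nearby points may be far apart.

One way to meet this difficulty is to quote general theorems. The proof in
\cite{LF} combines the strong universal consistency of $k$-NN regression
\cite[Chapter~23]{GKKW} with two uniform laws of large numbers, one of them
based on stochastic equicontinuity \cite{Andrews}. However, most of the work
then lies inside the quoted results, and their hypotheses are inherited. The
later work that we know does not reprove the theorem. Maity et al.\ \cite{Maity}
study a closely related model but assume a concentration bound for the source
estimate, and the posterior ratio estimator of \cite{LZYK} uses no neighbours.

Another way is to prove the required $k$-NN convergence directly, either by
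Stone's cone argument \cite{Stone} or by differentiation of measures
\cite{Devroye,CD}. The closest argument to ours is the account of Stone's proof
by Collins, Kumari and Pestov \cite[Section~3]{CKP}, which combines cones with
Lusin's theorem. However, these proofs need a separate step, going back to Cover
and Hart \cite{CH}, to show that the neighbours approach the query point. The
recent treatment in \cite{GPWW} keeps this step as well.

Our first contribution is to remove that step. The cone bound holds at every
point of the space, so it can be applied to a fixed finite net together with the
atypical sample points. One count then controls the whole $k$-NN bias. Second,
we split the error of the likelihood so that two variance bounds and a finite
net of parameters finish the proof. Finally, the argument needs fewer hypotheses
than \cite{LF}, and it identifies the limit of the likelihood when the model is
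misspecified.

The estimator and its consistency are due to \cite{LF}, and we claim neither the
cone bound nor the consistency of $k$-NN regression as new.
Section~\ref{sec.compare} says what is borrowed and what is saved.

\section{Problem Setting}

Let $P$ (target) and $Q$ (source) be distributions on $\{-1,1\}\times\R^d$, with
input marginals $P_X,Q_X$ and Borel class posteriors $p(y|x),q(y|x)$. We observe
an i.i.d.\ sample $\D_P$ of size $n$ from $P$ and, independently, an i.i.d.\
sample $\D_Q=\{(Y_j,X_j)\}_{j=1}^{n'}$ from $Q$. We write $Ph$ for the integral
of $h$ under $P$, and $P_nh$ for its average over $\D_P$. The conditional
Kullback--Leibler divergence is
\[
\KL[p\|q]=P\log\frac{p(y|x)}{q(y|x)}\in[0,\infty].
\]

\section{Posterior Ratio Model and Its Estimator}

We recall the construction of \cite{LF}. Fix a Borel feature map
$f:\{-1,1\}\times\R^d\to\R^m$ and a parameter set $\Theta\subseteq\R^m$. The
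ratio is modelled by
\[
g_\theta(y,x)=\frac{e^{\theta^\top f(y,x)}}{N_\theta(x)},
\qquad
N_\theta(x)=\sum_{y\in\{-1,1\}}q(y|x)\,e^{\theta^\top f(y,x)},
\]
so that $g_\theta q$ is a class posterior. We call the model \emph{correct} if,
for some $\theta\in\Theta$, we have $p=g_\theta q$ at $P_X$-almost every input.

For $1\le k\le n'$, let $\NN(x)$ be the set of indices of the $k$ source inputs
nearest to $x$ in the Euclidean norm. Ties may be broken by any Borel rule that
depends only on $x,X_1,\dots,X_{n'}$. The computable version of the model is
\[
\hat g_\theta(y,x)=\frac{e^{\theta^\top f(y,x)}}{\Nhat_\theta(x)},
\qquad
\Nhat_\theta(x)=\frac1k\sum_{j\in\NN(x)}e^{\theta^\top f(Y_j,X_j)}.
\]
The empirical and population log-likelihoods are
\[
\ell(\theta)=P_n\log\hat g_\theta,
\qquad
L(\theta)=P\log g_\theta,
\]
and the estimator $\hat\theta$ is any measurable maximizer of $\ell$ over
$\Theta$. Our sign for $\ell$ is that of Section~5 of \cite{LF}, where the
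theorem is stated. Section~4 of that paper uses the opposite sign.

\section{Consistency of the Estimator}

We keep the three assumptions of \cite{LF} under their original names.

\begin{assum}[Bounded Ratio Model]\label{a.bound}
There is $1<M<\infty$ such that $|\theta^\top f(y,x)|\le\log M$ for all
$\theta\in\Theta$ and all $(y,x)$.
\end{assum}
Thus $e^{\theta^\top f}$ and its averages $N_\theta$ and $\Nhat_\theta$ take
values in $[1/M,M]$. In \cite{LF} it is also required that $\Theta$ be totally
bounded and $f$ bounded. We do not use these two clauses.

\begin{assum}[Bounded Covariate Shift]\label{a.shift}
There is $R<\infty$ such that $P_X(A)\le R\,Q_X(A)$ for every Borel set $A$.
\end{assum}
In terms of densities, this reads $p(x)/q(x)\le R$.

\begin{assum}[Identifiability]\label{a.ident}
There is $\theta^*\in\Theta$ such that, for every $\epsilon>0$,
\[
\sup\{L(\theta):\theta\in\Theta,\ \|\theta-\theta^*\|\ge\epsilon\}<L(\theta^*).
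\]
\end{assum}

\begin{theorem}\label{thm.main}
Let Assumptions \ref{a.bound}--\ref{a.ident} hold. Let $n,n'\to\infty$, and let
$k=k_{n'}$ satisfy $k\to\infty$ and $k/n'\to0$. Then
\[
\hat\theta\pto\theta^*
\qquad\text{and}\qquad
\ell(\hat\theta)\pto L(\theta^*).
\]
The limit $L(\theta^*)$ equals $\KL[p\|q]$ if and only if the model is correct.
\end{theorem}

This contains Theorem~1 of \cite{LF}, which assumes in addition that
$k/\log n'\to\infty$ and that $\|X-x\|$ is absolutely continuous for each $x$.
There the second limit is written as $\KL[p\|q]$, and correctness of the model
is left implicit. It cannot be omitted from that assertion. For example, let
$P_X=Q_X$ be uniform on $[-1,1]$, and take
\[
q(y|x)=\tfrac12,\qquad p(y|x)=\tfrac{2+yx}{4},\qquad f(y,x)=y,\qquad
\Theta=[-1,1].
\]
Then $L(\theta)=-\log\cosh\theta$ and every listed hypothesis of \cite{LF}
holds, but $L(\theta^*)=0<\KL[p\|q]$.

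The proof uses one definition and two lemmas.

\begin{definition}[Reaching a Point]
Let $x_0,\dots,x_{n'}\in\R^d$, with repetitions allowed. An index $i$
\emph{reaches} a point $z\in\R^d$, written $i\to z$, if $x_i\ne z$ and fewer
than $k$ indices $j\ne i$ satisfy $\|x_j-x_i\|<\|z-x_i\|$.
\end{definition}
The point $z$ need not belong to the list, and no tie-breaking rule is involved.

\begin{lemma}[Stone's Cone Bound]\label{lem.cone}
There is a constant $\gamma$, depending only on $d$, such that every $z\in\R^d$
is reached by at most $\gamma k$ indices.
\end{lemma}

\begin{lemma}[Convergence of the Normalizer]\label{lem.norm}
Let Assumption~\ref{a.bound} hold, and let $X_0\sim Q_X$ be independent of
$\D_Q$. If $k\to\infty$ and $k/n'\to0$, then
$\E|\Nhat_\theta(X_0)-N_\theta(X_0)|\to0$ for each $\theta\in\Theta$.
\end{lemma}

The key step is in Lemma~\ref{lem.norm}. The normalizer is uniformly continuous
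on a compact set $K$ of nearly full mass. A query in $K$ can therefore have a
large bias only if it has a distant neighbour or many neighbours outside $K$. In
the first case it reaches a point of a fixed finite net. In the second it
reaches many sample points outside $K$. Lemma~\ref{lem.cone} shows that both
cases are rare. The appendix gives all three proofs.

\section{Quoting Limit Theorems vs.\ Counting}\label{sec.compare}

The proof in \cite{LF} splits $\ell-L$ into three terms and treats each
uniformly in $\theta$. One of them is $(P_n-P)\log\Nhat_\theta$, whose integrand
is random and changes with $n'$. Our decomposition \eqref{eq.split} has two
terms, and $P_n-P$ acts only on a fixed bounded function. Uniformity in $\theta$
is obtained once, at the end. Since only the mean error of the normalizer is
needed, the almost sure theory of $k$-NN regression drops out, and the two extra
hypotheses go with it.

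One could also shorten \cite{LF} by using Stone's weak consistency theorem, of
which Lemma~\ref{lem.norm} is essentially the bounded case. A complete proof
would then include a proof of that theorem. The one in \cite[Section~3]{CKP}
uses the Cover--Hart lemma to settle continuous regression functions,
approximates a general function by the theorems of Lusin and Tietze, and
controls the approximation error with cones. The route of \cite{Devroye,CD}
needs both the shrinking of the neighbour radius and the Lebesgue--Besicovitch
differentiation theorem. Our proof has no Cover--Hart lemma, no separate
continuous case, and no extension or differentiation theorem. Inequality
\eqref{eq.bias} and the count \eqref{eq.count} take their place.

Several ingredients are borrowed. The cones, the use of symmetry between query
and sample, and the separation of noise from bias come from \cite{Stone}. The
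form of Lemma~\ref{lem.cone} that tolerates ties is essentially
\cite[Lemma~3.3]{CKP}. Lusin's theorem is paired with cones in \cite{CKP} and,
for a single neighbour, in \cite{AC}. Finite covers are used to bound neighbour
distances in \cite{KP}. The net of parameters and the final comparison of
maximizers are standard; see \cite{Andrews} and \cite[Theorem~5.7]{vdV}. The
step that we have not seen elsewhere is the use of the cone bound at net points,
which merges the two sources of bias into one count.

\section{Conclusions}

The consistency of the posterior ratio estimator follows from Lusin's theorem,
one geometric count, two variance bounds and a finite net of parameters. No
continuity is required of the posteriors, the features or the input
distribution, and any sequence with $k\to\infty$ and $k/n'\to0$ may be used.

\clearpage
\section*{Appendix, Proofs for the Lemmas and Theorem~\ref{thm.main}}

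We use Lusin's theorem \cite[Section~1.2]{EG} in the following form. If $\mu$ is
a Borel probability measure on $\R^d$, $h$ is a real Borel function and
$\epsilon>0$, then there is a compact set $K$ with
$\mu(\R^d\setminus K)\le\epsilon$ such that $h|_K$ is continuous.

\begin{proof}[Proof of Lemma~\ref{lem.cone}]
Translate so that $z=0$. Partition the unit sphere into finitely many sets of
diameter less than $1$, and let $\gamma$ be their number. Two unit vectors in
the same set have inner product greater than $1/2$. Group the indices $i$ that
reach $z$ according to the set containing $x_i/\|x_i\|$. In a nonempty group,
choose $i$ with $\|x_i\|$ largest. Every other member $j$ satisfies
\[
\|x_j-x_i\|^2<\|x_i\|^2+\|x_j\|^2-\|x_i\|\,\|x_j\|\le\|x_i\|^2=\|z-x_i\|^2 .
\]
Since $i\to z$, there are fewer than $k$ such $j$. Each group thus has at most
$k$ members.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem.norm}]
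We drop the subscript $\theta$. Given $X_0,\dots,X_{n'}$, the set $\NN(X_0)$ is
fixed, and the variables $e^{\theta^\top f(Y_j,X_j)}-N(X_j)$ are independent,
centred and bounded by $M$. Their average over $\NN(X_0)$ has conditional
variance at most $M^2/k$, so
\begin{equation}\label{eq.noise}
\E|\Nhat(X_0)-N(X_0)|\le\frac{M}{\sqrt k}+\E\Delta,
\qquad
\Delta=\frac1k\sum_{j\in\NN(X_0)}|N(X_j)-N(X_0)|.
\end{equation}

Fix $\epsilon>0$. By Lusin's theorem and uniform continuity, there are a compact
set $K$ with $Q_X(\R^d\setminus K)\le\epsilon$ and a $\delta>0$ such that
$|N(x)-N(x')|\le\epsilon$ whenever $x,x'\in K$ and $\|x-x'\|<\delta$. By
compactness, there is a finite set $G\subset\R^d$ such that the open punctured
balls $\{x:0<\|x-z\|<\delta\}$, $z\in G$, cover $K$. None of $K,\delta,G$
depends on $n'$ or $k$.

For the list $X_0,\dots,X_{n'}$, with $i$ and $j$ ranging over $0,\dots,n'$, put
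\[
W_i=\mathbf 1\{X_i\notin K\}+\#\{z\in G:i\to z\}
+\frac1k\,\#\{j:X_j\notin K,\ i\to X_j\}.
\]
We claim that
\begin{equation}\label{eq.bias}
\Delta\le\epsilon+MW_0 .
\end{equation}
As $\Delta\le M$, we may suppose that $W_0<1$. Then $X_0\in K$, so some $z\in G$
has $0<\|z-X_0\|<\delta$, and the index $0$ does not reach this $z$. Hence at
least $k$ source inputs are closer to $X_0$ than $z$ is, and so
$\|X_j-X_0\|<\delta$ for all $j\in\NN(X_0)$. A neighbour in $K$ therefore
contributes at most $\epsilon/k$ to $\Delta$. A neighbour outside $K$
contributes at most $M/k$. Being a neighbour different from $X_0$, it is reached
by $0$, so it is counted in the last term of $W_0$. This proves \eqref{eq.bias}.

Applying Lemma~\ref{lem.cone} at each $z\in G$ and at each $X_j\notin K$ gives
\begin{equation}\label{eq.count}
\sum_{i=0}^{n'}W_i\le\gamma k\,|G|+(1+\gamma)\,\#\{j:X_j\notin K\}.
\end{equation}
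The $X_i$ are i.i.d., so by symmetry all $W_i$ have the same mean. Taking
expectations,
\[
\E W_0\le\gamma|G|\,\frac{k}{n'+1}+(1+\gamma)\epsilon .
\]
By \eqref{eq.noise} and \eqref{eq.bias},
$\limsup\E|\Nhat(X_0)-N(X_0)|\le\epsilon+M(1+\gamma)\epsilon$, and $\epsilon$
was arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.main}]
For fixed $\theta\in\Theta$,
\begin{equation}\label{eq.split}
\ell(\theta)-L(\theta)=(P_n-P)\log g_\theta+P_n(\log N_\theta-\log\Nhat_\theta).
\end{equation}
Since $|\log g_\theta|\le2\log M$, the first term is centred with variance at
most $(2\log M)^2/n$. For the second, the logarithm is $M$-Lipschitz on
$[1/M,M]$, the two samples are independent, and $P_X\le R\,Q_X$. By
Lemma~\ref{lem.norm},
\begin{equation}\label{eq.point}
\E|\ell(\theta)-L(\theta)|
\le\frac{2\log M}{\sqrt n}+MR\;\E|\Nhat_\theta(X_0)-N_\theta(X_0)|\to0 .
\end{equation}

In the supremum norm, the functions $\theta^\top f$, $\theta\in\Theta$, form a
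bounded subset of a finite-dimensional space. So for each $\epsilon>0$ there is
a finite set $T_\epsilon\subseteq\Theta$ such that every $\theta\in\Theta$ has a
$t\in T_\epsilon$ with $\|\theta^\top f-t^\top f\|_\infty\le\epsilon$. Replacing
$\theta$ by $t$ changes $e^{\theta^\top f}$, and hence its averages $N_\theta$
and $\Nhat_\theta$, by factors in $[e^{-\epsilon},e^{\epsilon}]$. It therefore
changes each of $\ell$ and $L$ by at most $2\epsilon$, and
\[
S:=\sup_{\theta\in\Theta}|\ell(\theta)-L(\theta)|
\le4\epsilon+\sum_{t\in T_\epsilon}|\ell(t)-L(t)| .
\]
(The supremum may be taken over the countable set $\bigcup_{r\ge1}T_{1/r}$, so
$S$ is measurable.) By \eqref{eq.point}, $\E S\to0$, and so $S\pto0$.

Since $\hat\theta$ maximizes $\ell$ and $\theta^*$ maximizes $L$,
\[
|\ell(\hat\theta)-L(\theta^*)|\le S,
\qquad
0\le L(\theta^*)-L(\hat\theta)\le2S .
\]
The first bound gives $\ell(\hat\theta)\pto L(\theta^*)$. By the second and
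Assumption~\ref{a.ident}, the event $\|\hat\theta-\theta^*\|\ge\epsilon$ forces
$S$ to exceed a positive constant that does not depend on $n$ or $n'$. Hence
$\hat\theta\pto\theta^*$.

Finally, $\KL[p\|q]=L(\theta)+\KL[p\|g_\theta q]$ for every $\theta\in\Theta$,
and $L(\theta)$ is finite. The last divergence is nonnegative, and it vanishes
exactly when $p=g_\theta q$ at $P_X$-almost every input. So the maximum
$L(\theta^*)$ equals $\KL[p\|q]$ if and only if the model is correct.
\end{proof}

\end{document}
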